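\documentclass[onecolumn,prl,amsmath,amssymb]{revtex4}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\p}{\partial_t}
\newcommand{\e}{{\rm e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ec}{\epsilon_{\rm c}}
\newcommand{\tG}{\tau_{\rm G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}

\title{Upper critical dimension for the mean interspike interval
of diffusively coupled excitable elements with weak noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Excitable phase elements with linear nearest-neighbor coupling on a
$d$-dimensional lattice are studied near a saddle-node bifurcation. The volume
is sent to infinity first, and then the noise intensity $T$ and the distance to
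the bifurcation vanish together. In this limit, six is proved to be the upper
critical dimension for the mean interspike interval. For $d\le5$, the
inverse-square-root law of the globally coupled model holds up to a time $\tau$
if and only if $\tau\ll[T\log(1/T)]^{-2/(6-d)}$. This is also the order of the
interval at the renormalized critical point. The law holds whenever
$\log\tau\ll T^{-1/2}$ for $d=6$, and whenever $\log\tau\ll T^{-1}$ for $d\ge7$.
In no dimension does the interval exceed $\e^{C/T}$. For $d\le5$ the results
determine the thermal rounding of depinning in a lattice washboard potential,
including its logarithmic factor.
\end{abstract}

\maketitle

Excitable elements near a saddle-node bifurcation spend most of their time in a
bottleneck, where they are very sensitive to noise. Global coupling averages the
noise over the whole population. Local coupling averages it only over a
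correlation volume, and one region that fires early can trigger all the others.
Whether the mean-field description survives then depends on the dimension.

For the globally coupled active rotators of Ref.~\cite{SK}, Ohta and Sasa
\cite{OS} found that the mean interspike interval diverges with exponent
$\zeta=1/2$, and its fluctuation intensity with exponent $5/2$. They proposed
finding the upper critical dimension as the next problem. Field-theoretic and
Ginzburg-type arguments for spinodals suggest the value six \cite{GY,Binder,UK},
and the critical droplet changes character in that dimension \cite{MV}. The
closest work is that of Kolton and Jagla \cite{KJ} on an interface in a washboard
potential (see also Ref.~\cite{PIKJ}). They argued that the earliest nucleation
events control the motion, and predicted a velocity
$T^{2/(6-d)}[\log(1/T)]^{\alpha}$ at threshold. A rough numerical fit gave
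$\alpha=1/3$ for $d=1$, and $\alpha$ was left open for $d>1$. To our knowledge,
none of these predictions has been proved for the noisy dynamics.

In this paper we solve the problem for the exponent $\zeta$, for linear coupling
and weak noise. We also obtain $\alpha=2/(6-d)$ for all $d\le5$, where the
threshold must be renormalized if $d\ge3$. The main difficulty is that for
$d\ge3$ the noise shifts the critical point by much more than the width of the
critical region. For $d\ge6$ that width is smaller than every power of $T$.
We locate the critical point without expanding in $T$, by constructing a
metastable state whose local susceptibility is almost uniform.

\paragraph{Model:}

Fix $d\ge1$ and $K>0$. On the torus $\Lambda_L=(\mathbb{Z}/L\mathbb{Z})^d$ put
$(\Delta\phi)_x=K\sum_{y\sim x}(\phi_y-\phi_x)$, and consider
\[
\p\phi_x=\omega-h\sin\phi_x+(\Delta\phi)_x+\sqrt{2T}\,\xi_x .
\]
Here $\phi_x\in\mathbb{R}$, and the $\xi_x$ are independent standard white
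noises. The elements are those of Ref.~\cite{OS}, while the sine coupling is
linearized and restricted to nearest neighbors. We take $h=1$ and
$\omega=1+\epsilon$ with $|\epsilon|\le1/2$. For $u=\phi-\pi/2$,
\begin{equation}
\p u=\Delta u+\epsilon+f(u)+\sqrt{2T}\,\xi,\qquad f(u)=1-\cos u .
\label{model}
\end{equation}
This is also the lattice version of the model of Ref.~\cite{KJ}. It is invariant
under $u\to u+2\pi$ and obeys the comparison principle.

Modulo this global shift, the process is an ergodic diffusion. Hence the
frequency $\Omega_L=\lim_{t\to\infty}u_x(t)/t$ exists almost surely and in mean.
The mean interspike interval is $2\pi/\Omega_L$. We write $I(\epsilon,T)$ for
either its lower or its upper limit as $L\to\infty$. All statements hold for both
choices. By comparison, $I$ is nonincreasing in $\epsilon$.

\paragraph{Preliminary:}

The mean-field interval at distance $\delta$ from the bifurcation is
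asymptotically $\pi\sqrt{2/\delta}$. Given $\tau(T)\to\infty$, we say that the
\emph{mean-field law holds up to the time $\tau$} if there is a function
$\ec(T)\to0$ such that
\begin{equation}
\sqrt{\delta}\;I(\ec+\delta,T)\to\pi\sqrt2\qquad(T\to0)
\label{law}
\end{equation}
for every $\delta(T)\to0$ with $\delta\ge\tau^{-2}$. Since $\ec$ is free, a
failure of the law cannot be repaired by moving the critical point.

Below, $c$ and $C$ are positive constants depending only on $d$ and $K$, and
$\asymp$ means equality up to such constants. For $d\le5$ put
\[
\tG=[T\log(1/T)]^{-2/(6-d)} .
\]

\begin{theorem}\label{t1}
(a) For $d\le5$, the mean-field law holds up to the time $\tau$ if and only if
$\tau/\tG\to0$.

(b) It holds for $d=6$ if $\sqrt T\log\tau\to0$, and for $d\ge7$ if
$T\log\tau\to0$.

(c) In every dimension, $I(\epsilon,T)\le\e^{C/T}$ for $|\epsilon|\le1/2$ and
$0<T\le1$.
\end{theorem}

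Thus the law holds up to every power of $1/T$ exactly when $d\ge6$. This is the
sense in which six is the upper critical dimension. By (c), nothing diverges at
fixed $T$, so a weak-noise limit is needed to define the exponent. Part (c) also
shows that the scale $1/T$ for $\log\tau$ is optimal when $d\ge7$.

The second theorem gives the size of the correction below six dimensions.

\begin{theorem}\label{t2}
Let $d\le5$. There is a function $\ec(T)\to0$, for which (\ref{law}) holds
whenever $\tau/\tG\to0$, with the following property. If $T\to0$ and
$(\epsilon-\ec)\tG^2\to s\in[0,\infty)$, then
\begin{equation}
c(1+s)^{(d+2)/8}-o(1)\le\frac{2\pi^2\tG^2}{I(\epsilon,T)^2}-s
\le C(1+s)^{(d+2)/8}+o(1).
\label{eos}
\end{equation}
In particular, $I(\ec,T)\asymp\tG$.
\end{theorem}

The third theorem concerns the threshold of the noiseless system.

\begin{theorem}\label{t3}
As $T\to0$, $I(0,T)\asymp[T\log(1/T)]^{-2/5}$ for $d=1$, and
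$I(0,T)\asymp[T\log(1/T)]^{-1/2}$ for $d=2$. For $d\ge3$,
$I(0,T)\sim2\pi(g_dT)^{-1/2}$, where $g_d$ is the diagonal element of
$(-\Delta)^{-1}$ on $\mathbb{Z}^d$.
\end{theorem}

\paragraph{Theory:}

Throughout, $T$ is small, except in step (viii). We write $|y|$ for the
sup-distance to the origin and $p_t$ for the kernel of $\e^{t\Delta}$. For a
time scale $\tau$ define
\[
\Theta=\begin{cases}\tau^{3-d/2}&d\le5\\ \log\tau&d=6\\ 1&d\ge7,\end{cases}
\qquad
\Theta_0=\begin{cases}\tau^{1/2}&d=1\\ \log\tau&d=2\\ 1&d\ge3,\end{cases}
\qquad
\eta=\eta(\tau)=\sqrt{T\Theta\log\tau}.
\]
The quantity $T\Theta\asymp T\int_1^\tau t^{2-d/2}dt$ will bound the relative
variance of the local susceptibility. The factor $\log\tau$ accounts for its
extreme values. We call $\tau$ \emph{admissible} if $\tau\ge T^{-1/10}$ and
$\eta\le c_*$, where $c_*$ is a small constant. From now on $\tau$ is admissible
and $\ell=\lceil\tau^{10}\rceil$.

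Steps (i)--(iv) prove the mean-field law with relative error $O(\eta)$. Steps (v)
and (vi) show that for $d\le5$ and $\tau\asymp\tG$ an error of this order is
really present.

\medskip\noindent\emph{(i) Reduction to one cycle.}

\begin{lemma}\label{l1}
Let $1\le t_1\le\tau^2$, and start (\ref{model}) on $\Lambda_\ell$ from
$u\equiv-1$. If $\max u(t_1)\le2\pi-1$ with probability at least $1-\tau^{-8}$,
then $I\ge t_1(1-C/\tau)$. If $\min u(t_1)\ge2\pi-1$ with that probability, then
$I\le t_1(1+C/\tau)$.
\end{lemma}

\begin{proof}
We prove the first claim. The second follows by reversing all signs. Denote the
given solution by $u^\ell$, and let $J$ be the least integer with
$\max u^\ell(t_1)\le2\pi J-1$. Since $f$ is bounded, $J$ has sub-Gaussian norm
at most $C\tau^2$. Hence $\E J\le1+C\tau^{-2}$. Put $n=\lceil\tau^7\rceil$,
$t=nt_1$ and $\theta=\tau^{-5}$. By comparison,
$u^\ell_0(t)+1\le2\pi(J_1+\dots+J_n)$, with independent copies $J_i$ of $J$.

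Let $L\ge\ell$ and $\psi_y=(|y|-\ell/4)_+$. Let $u'$ solve (\ref{model}) on
$\Lambda_L$ from $\psi-1$, with the same noise as $u^\ell$ on $|y|<\ell/2$. Lift
both solutions to $\mathbb{Z}^d$, and let $W$ be the difference of their
stochastic convolutions with $p_t$. As $|f'|\le1$,
\[
|u'_0(t)-u^\ell_0(t)|\le|W_0(t)|+\e^t(p_t*\psi)_0
+\e^t\int_0^t(p_{t-r}*|W(r)|)_0\,dr .
\]
Because $t\le2\tau^9\ll\ell$, the random walk travels a distance $\ell/4$ with
probability at most $\e^{-c\ell}$. In particular, $W_y$ has variance at most
$\e^{-c\ell}$ for $|y|\le\ell/4$. So the right side has sub-Gaussian norm at most
one, and
\[
\E\,\e^{\theta u'_0(t)}\le C\exp(2\pi n\theta\,\E J+Cn\theta^2\tau^4).
\]

Now let $u$ be a solution on $\Lambda_L$ with constant initial data. At any time
$r$, let $M$ be the least integer with $u(r)\le2\pi M+\psi-1$. Then
$\e^{2\pi\theta M}\le C\sum_y\e^{\theta(u_y(r)-\psi_y)}$. Comparison, the Markov
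property and translation invariance give
\[
\E\,\e^{\theta u_0(r+t)}\le C\ell^d\;\E\,\e^{\theta u_0(r)}\;
\E\,\e^{\theta u'_0(t)} .
\]
Iterating and using Jensen's inequality, we get
$\Omega_Lt_1\le2\pi\E J+C\theta\tau^4+C(\log\tau)/(n\theta)\le2\pi+C/\tau$.
\end{proof}

\noindent\emph{(ii) Response of a metastable state.}
Extend the noise periodically from $[0,\tau^2]$, so that it lives on
$Q=\Lambda_\ell\times(\mathbb{R}/\tau^2\mathbb{Z})$. An overbar denotes the
average over $Q$. Let $X$ be the periodic solution of
$(\p-\Delta+1)X=\sqrt{2T}\xi$. Then (\ref{model}) is the ordinary differential
equation
\begin{equation}
(\p-\Delta)(u-X)=\epsilon+f(u)+X .
\label{ode}
\end{equation}
The standard bound on Gaussian suprema gives
\begin{equation}
\|X\|_\infty\le C\sqrt{T\log\tau}
\label{X}
\end{equation}
with probability at least $1-\tau^{-11}$.

A \emph{state} is a solution $u$ on $Q$ with $\|u\|_\infty<1$ for which
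\[
\cL\chi=1,\qquad\cL=\p-\Delta-\sin u,
\]
has a positive periodic solution $\chi$. The propagator $U(t,t')$ of $\cL$ is
then a nonnegative matrix that decays exponentially, and $G=\cL^{-1}$ preserves
positivity. The function $\chi=G1=\partial_\epsilon u$ is the local
susceptibility. We also put $\chi^*=G^*1$, so that
$\overline{\chi}=\overline{\chi^*}$.

There is at most one state. Indeed, if $u'$ is another, convexity of $f$ on
$[-1,1]$ gives $\cL(u'-u)\ge0$. So $u'\ge u$, and likewise $u\ge u'$. By the
implicit function theorem, the state exists on an open set of data $(\epsilon,X)$
and depends smoothly on them. We call it \emph{$(\mu,\varrho)$-regular} if
\[
\max\{\|u\|_\infty,\ \|\mu\chi-1\|_\infty,\ \|\mu\chi^*-1\|_\infty\}\le\varrho .
\]

\begin{lemma}\label{l2}
Consider a $(\mu,1/2)$-regular state with $1/(2\tau)\le\mu\le1$, and let
$U=U(t,t-a)$. The row and column sums of $U$ lie in
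$[\e^{-2\mu a}/3,\,3\e^{-\mu a/2}]$. Let a prime denote the derivative along
$\xi+\theta j$, where $\|j\|_{L^2(Q)}=1$. Then
\begin{equation}
|u'|\le C\sqrt{T\Theta_0},\qquad
\mu|\chi'|+\mu|\chi^{*\prime}|\le C\sqrt{T\Theta}.
\label{lip1}
\end{equation}
If $d\le5$ and $F$ is an entry of $U\varphi$ or $U^{\sf T}\varphi$, for a fixed
vector with $\|\varphi\|_\infty\le1$, then
\begin{equation}
|F'|\le C\sqrt{T\Theta}\,(\mu a)^{1/8}.
\label{lip2}
\end{equation}
\end{lemma}

\begin{proof}
The functions $w=\mu\chi$ and $w^*=\mu\chi^*$ take values in $[1/2,3/2]$, and
$\cL w=\cL^*w^*=\mu$. So $\e^{-\mu t/2}w$ is a supersolution and
$\e^{-2\mu t}w$ is a subsolution. This bounds the row sums, and $w^*$ bounds the
column sums in the same way. In particular $\|U\|_{2\to2}\le3\e^{-\mu a/2}$.

We next adapt Nash's argument \cite{Nash}. Let $\cL(w\rho)=0$ with
$\|w\rho\|_1=1$ initially, and put $E=\sum_xw_xw_x^*\rho_x^2$. Direct
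differentiation, with a sum over ordered pairs, gives
\[
\dot E=-K\sum_{x\sim y}w_x^*w_y(\rho_x-\rho_y)^2-\mu\sum_x(w_x+w_x^*)\rho_x^2 .
\]
For $b>0$, the spectral theorem gives
$\|\rho\|_2^2\le p_b(0)\|\rho\|_1^2+b(\rho,-\Delta\rho)$. Also $\|\rho\|_1\le6$,
and $p_b(0)\le C(1+b)^{-d/2}$ for $b\le\ell^2$. Hence
$\dot E\le-(c/b)[E-C(1+b)^{-d/2}]$. At elapsed time $a\le1/\mu$ take $b=ca/d$.
Then $\frac{d}{da}(a^dE)\le Ca^{d-1}(1+a)^{-d/2}$, so $E\le C(1+a)^{-d/2}$. The
same argument applies to the adjoint equation. By duality and the $2\to2$ bound,
for all $a\ge0$,
\begin{equation}
\|U\|_{2\to\infty}+\|U^{\sf T}\|_{2\to\infty}\le C(1+a)^{-d/4}\e^{-\mu a/5}.
\label{nash}
\end{equation}

Put $k(b)=(1+b)^{-d/4}\e^{-\mu b/20}$. Since $\mu\tau^2\ge1$, the periodic
function $j$ satisfies
$\int_{\mathbb R}\e^{-\mu|b|/10}\|j(t+b)\|_2^2\,db\le C$. As $u'=\sqrt{2T}Gj$,
the Cauchy--Schwarz inequality gives $|u'|^2\le CT\int_0^\infty k^2\le CT\Theta_0$.

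Let $t_0=t-a$. Duhamel's formula bounds the derivatives of $U\varphi$ and
$U^{\sf T}\varphi$, entry by entry, by $C\sqrt T$ times
\[
\int_{t_0}^t\!dr\!\int_{-\infty}^r\!dr'\,\e^{-\mu(r-t_0)/2}\,U(t,r')|j(r')|
\quad\text{and}\quad
\int_{t_0}^t\!dr\!\int_{-\infty}^r\!dr'\,\e^{-\mu(t-r)/2}\,
U(r,t_0)^{\sf T}U(r,r')|j(r')|,
\]
respectively. In the first integral put $b=t-r'$. By (\ref{nash}), the
coefficient of $\|j(r')\|_2$ is at most
$C\e^{-\mu a/10}\e^{-\mu b/20}\min(a,b)k(b)$. In the second put $b=|r'-t_0|$.
Apply (\ref{nash}) to the propagator of longer duration, and the $2\to2$ or
$\infty\to\infty$ bound to the other. The longer duration is
$r-\min(t_0,r')\in[b,b+a]$, so the coefficient is at most
$C\e^{-\mu a/10}\e^{-\mu b/20}\int_b^{b+a}k$. For $b\ge a$ the last integral is
at most $ak(b)$. For $b\le a$ we use Hardy's inequality,
$\int_0^{2a}(\int_b^{2a}k)^2db\le4\int_0^{2a}b^2k^2db$. In both cases, and in
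every dimension, we obtain
\[
|F'|^2\le CT\e^{-\mu a/5}\int_0^\infty\min(a,b)^2k(b)^2\,db .
\]
The integral is at most $C\Theta$. Since $\chi$ and $\chi^*$ are integrals of
such $F$ over $a$, with $\varphi=1$, (\ref{lip1}) follows. For (\ref{lip2}) use
$\min(a,b)^2\le a^{1/4}b^{7/4}$.
\end{proof}

\noindent\emph{(iii) Construction of an almost critical state.}
We follow the branch of stable solutions, as one does for convex elliptic
problems \cite{CR}, and restore its regularity at each scale by concentration.
Estimating fluctuations through derivatives with respect to the noise is
familiar from homogenization and singular stochastic equations \cite{GO,LOTT}.
We use the following consequence of the Gaussian isoperimetric inequality
\cite{Borell}. If a set of noises has probability at least $3/8$, then with
probability at least $1-C\e^{-r^2/4}$ the noise differs from a member of this set
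by a function of $L^2(Q)$ norm at most $r$. Put $r_0=C_0\sqrt{\log\tau}$, with
$C_0$ a large constant.

\begin{proposition}\label{p1}
There are numbers $\epsilon_*$ and $\mu\in[1/(2\tau),1/\tau]$ for which the
following event $\cG$ has probability at least $1-\tau^{-10}$: (\ref{X}) holds,
and at $\epsilon=\epsilon_*$ there is a $(\mu,C(\eta+\mu))$-regular state $u_*$
with
\begin{equation}
\osc u_*\le C\sqrt{T\Theta_0\log\tau},\qquad
\|u_*\|_\infty\le C\mu+\osc u_* .
\label{osc}
\end{equation}
Moreover, let $F$ be any quantity whose derivative is bounded in
Lemma~\ref{l2}, and let $\sigma_F$ be that bound. There is a number $m_F$ such
that
\begin{equation}
\PP(\cG,\ |F-m_F|>Cr\sigma_F)\le C\e^{-r^2/4}\qquad(0\le r\le r_0).
\label{conc}
\end{equation}
For the values of $w=\mu\chi$ one has $m_F=1$.
\end{proposition}

\begin{proof}
We alternate two operations. In both, a state can be continued along a segment
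of data as long as it stays $(\mu,1/2)$-regular, because the derivatives of $u$,
$\chi$ and $\chi^*$ are then bounded.

\emph{Improvement.} Suppose that, for given $\epsilon$ and $\mu$, the event $\cA$
that a $(\mu,1/10)$-regular state exists has probability at least $3/4$. Along a
segment of length $r\le r_0$ starting in $\cA$, (\ref{lip1}) changes $u$,
$\mu\chi$ and $\mu\chi^*$ by at most $C\eta$. So the state persists and stays
$(\mu,1/2)$-regular, and each $F$ changes by at most $r\sigma_F$. Let $m_F$ be
the least median of $F$ conditioned on $\cA$. Apply the isoperimetric inequality
to $\cA\cap\{F\le m_F\}$ and to $\cA\cap\{F\ge m_F\}$. Outside an event of
probability $C\e^{-r^2/4}$, the state exists, is $(\mu,1/2)$-regular, and
satisfies $|F-m_F|\le r\sigma_F$.

By translation invariance, the medians $m$, $m^*$ and $m_u$ of $\mu\chi$,
$\mu\chi^*$ and $u$ are constant on $Q$. Take $r=r_0$ and a union bound over all
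sites and a time grid of mesh $T$. This involves at most $C\tau^{10d+12}$ points.
The time derivatives of $\mu\chi$, $\mu\chi^*$ and $u-X$ are bounded by $C$.
Thus, with probability at least $1-\tau^{-10}$, we have (\ref{X}), the bound on
$\osc u$, and
\[
\|\mu\chi-m\|_\infty+\|\mu\chi^*-m^*\|_\infty\le C\eta .
\]
Since $\overline\chi=\overline{\chi^*}$, also $|m-m^*|\le C\eta$. Averaging
$\cL\chi=1$ gives $\overline{\chi\sin u}=-1$, whence
$\|u\|_\infty\le C\mu+\osc u$. After $\mu$ is replaced by $\mu/m$, the state is
therefore $(\mu,C(\eta+\mu))$-regular. The constants do not depend on earlier
steps.

\emph{Advance.} Starting from such a state, increase $\epsilon$ by $c_1\mu^2$.
We have
\[
\partial_\epsilon u=\chi,\qquad
\partial_\epsilon\chi=G(\chi^2\cos u),\qquad
\partial_\epsilon\chi^*=G^*(\chi\chi^*\cos u).
\]
The last two lie in $[c\mu^{-3},C\mu^{-3}]$ while the state is
$(\mu,1/2)$-regular. Fix $c_1$ small, and then require $c_*$ and $\mu$ to be much
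smaller than $c_1$. The resulting state is $(\mu,1/10)$-regular and has
$\mu\chi\ge1+c_2$, for a constant $c_2>0$. Improvement applies again, now with
$m\in[1+c_2,1.1]$.

To begin, take a small constant $\mu_0$ and $\epsilon=-f(\arcsin\mu_0)$. For
$X=0$ the state is $u=-\arcsin\mu_0$, with $\chi=\chi^*=1/\mu_0$. Along
$\theta X$ one has $\partial_\theta u=X+G[(1+\sin u)X]$. So $u$, $\mu_0\chi$ and
$\mu_0\chi^*$ change by at most $C\mu_0^{-2}\|X\|_\infty$. By (\ref{X}),
improvement applies if $c_*$ is small. From then on $\mu$ decreases geometrically,
and we stop as soon as $\mu\le1/\tau$.
\end{proof}

Define $\ec^\tau=\epsilon_*+\mu^2/2$. The Gaussian variable $\overline\xi$ has
variance at most $\tau^{-12}$. Averaging the equations for $u_*$ and $w$, we find
that with probability tending to one
\begin{equation}
\overline{f(u_*)}=-\epsilon_*+O(\tau^{-5}),\qquad
\overline{w\sin u_*}=-\mu .
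\label{avg}
\end{equation}
In particular, $|\ec^\tau|\le C(\mu^2+T\Theta_0\log\tau)$.

\medskip\noindent\emph{(iv) The mean-field law.}

\begin{proposition}\label{p2}
There is a constant $\delta_0>0$ such that, for $\tau^{-2}\le\delta\le\delta_0$,
\[
I(\ec^\tau+\delta,T)=\pi\sqrt{2/\delta}\;[1+O(\eta+\sqrt\delta)] .
\]
\end{proposition}

\begin{proof}
Work on $\cG$, and let $u$ start from $-1$. The difference $v=u-u_*$ solves
\[
\cL v=\delta+\mu^2/2+f(v)\cos u_*+(\sin v-v)\sin u_* .
\]
We compare it with $wy(t)$, where $y\in[-1.1,2\pi-0.9]$. Note that
$\cL(wy)=w\dot y+\mu y$. On this interval $f(y)\ge cy^2$. Since $\delta\ge\mu^2$,
\[
V(y):=\delta+\mu^2/2-\mu y+f(y)\ge c(\delta+y^2).
\]
Substituting $v=wy$ in the equation and dividing by $w$ gives
$\dot y=[1+O(\eta+\mu)]V(y)$, uniformly on $Q$. So $wy_+$ is a supersolution and
$wy_-$ is a subsolution if
\[
\dot y_\pm=[1\pm C(\eta+\mu)]V(y_\pm),\qquad y_\pm(0)=-1\pm0.1 .
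\]
Hence $\max u\le2\pi-1$ when $y_+=2\pi-1.1$, and $\min u\ge2\pi-1$ when
$y_-=2\pi-0.9$. Now $V(y)=\delta+(y-\mu)^2/2+O(y^4)$, so in both cases
$\int dy/V(y)=\pi\sqrt{2/\delta}+O(1)$. Lemma~\ref{l1} completes the proof.
\end{proof}

Under the sufficient conditions of Theorem~\ref{t1}(a) and (b), the scale
$\max(\tau,T^{-1/10})$ is admissible and has $\eta\to0$. Those parts of the
theorem follow.

We also record that, for admissible $\tau\le\tau'$,
\begin{equation}
|\ec^\tau-\ec^{\tau'}|\le C[\eta(\tau')+1/\tau]\,\tau^{-2}.
\label{cons}
\end{equation}
Indeed, apply Proposition~\ref{p2} with both scales at
$\epsilon=\max(\ec^\tau,\ec^{\tau'})+\tau^{-2}$. This shows first that the two
values of $\delta$ are comparable, and then that their ratio is
$1+O(\eta(\tau')+1/\tau)$.

\medskip\noindent\emph{(v) Diffusive spreading of the response.}
In this step and the next, $d\le5$, and $\tau$ is a small fixed multiple of
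$\tG$. We define the critical point of Theorem~\ref{t2} as $\ec=\ec^\tau$ for
this $\tau$. Now $\eta$ is of constant order, but $T\Theta\to0$. Thus $w$ is
close to one at a typical point. We write $\E'$ for the expectation restricted to
$\cG$, an event invariant under translations and under $x\to-x$.

\begin{lemma}\label{l3}
Let $\nu_y=\e^{\mu a}U(t,t-a)_{0y}$. For each fixed $A$, uniformly in
$a\le A/\mu$ and $R\ge1$,
\[
\E'\Bigl|\sum_y\nu_y-1\Bigr|=o(1),\qquad
\E'\sum_{|y|>R}\nu_y\le\frac{Ca}{R^2}+o(1).
\]
The constant $C$ does not depend on $A$.
\end{lemma}

\begin{proof}
For a translation-covariant random field $\Psi$, the bound on the column sums
gives
\begin{equation}
\E'\sum_yU_{0y}|\Psi_y|\le3\,\E'|\Psi_0| .
\label{mt}
\end{equation}
Let $Z(a)=\sum_yU(t,t-a)_{0y}$. Duhamel's formula for $w$ reads
$w_0(t)=(Uw(t-a))_0+\mu\int_0^aZ$. By (\ref{conc}), $\E'|w-1|=o(1)$. So
(\ref{mt}) gives $Z(a)+\mu\int_0^aZ=1+o(1)$ in mean. Solving this integral
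equation proves the first claim.

For a wave vector $q$ of the torus, put
\[
z_a=\E'Z(a),\qquad D_a=\E'\sum_yU(a,0)_{0y}(1-\cos q\cdot y).
\]
For $a\le2$ we have $U\le\e^ap_a$, so $D_a\le Ca|q|^2$. Let $1\le a\le1/\mu$.
Then $z_a\ge c$. By (\ref{conc}), each $F$ in (\ref{lip2}) satisfies
$|F-\E'F|\le\eta_a:=C\eta(\mu a)^{1/8}$ on $\cG$, outside an event of probability
$C\tau^{-10}$. We may assume $\eta_a\le z_a/2$.

By translation invariance, $z_{2a}$ and $D_{2a}$ can be computed with the weights
$U(2a,a)_{x0}\,U(a,0)_{0y}$, summed over $x$ and $y$. Let $Z^+$, $D^+$, $S^+$ be
the sums of $1$, $1-\cos q\cdot x$, $\sin q\cdot x$ against the first factor.
Define $Z^-$, $D^-$, $S^-$ likewise with the second factor. The addition formula
for the cosine gives
\[
z_{2a}=\E'Z^+Z^-,\qquad D_{2a}\le\E'\,[D^+Z^-+Z^+D^-+|S^+S^-|].
\]
We have $(S^+)^2\le6D^+$ by the Cauchy--Schwarz inequality. To estimate $S^-$,
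split the sum according to whether $|\sin q\cdot y|\le\varrho$, where
$\varrho^2=D_a/\eta_a$. The following bounds hold outside the exceptional events.
The part with $|\sin q\cdot y|\le\varrho$ has mean zero by reflection, so it is
at most $\varrho\eta_a$ in modulus. The square of the other part is at most
\[
2D^-\sum_{|\sin q\cdot y|>\varrho}U(a,0)_{0y}
\le2D^-(2D_a/\varrho^2+\eta_a).
\]
Thus $\E'(S^-)^2\le C\eta_aD_a+C\tau^{-10}$. Together with
$|Z^\pm-z_a|\le\eta_a$, this gives
\[
\frac{D_{2a}}{z_{2a}}\le2(1+C\sqrt{\eta_a})\frac{D_a}{z_a}+C\tau^{-5}.
\]
The sum of $\sqrt{\eta_a}$ over dyadic $a\le1/\mu$ is bounded. Therefore
$D_a/z_a\le Ca(|q|^2+\tau^{-5})$ for all $a\le1/\mu$.

For $a\le A/\mu$, divide the time interval into $n=\lceil A\rceil$ pieces of
length $b=a/n$. On each piece, (\ref{conc}) shows that
$\sum_yU_{xy}\e^{iq\cdot(y-x)}=z_b-D_b+o(1)$ in mean. Induction on the number of
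pieces, using (\ref{mt}), gives $z_a-D_a=(z_b-D_b)^n+o(1)$ uniformly in $q$. The
case $q=0$ and the first claim give $\e^{\mu a}z_b^n=1+o(1)$. Hence
\[
\e^{\mu a}D_a\le nD_b/z_b+o(1)\le Ca|q|^2+o(1).
\]
Finally, average over the wave vectors along the $i$th axis with $|q|\le C/R$.
The average of $1-\cos q\cdot y$ is at least $1/2$ when $|y_i|>R$. Summing over
$i$ proves the second claim.
\end{proof}

\noindent\emph{(vi) Nucleation.}
We now prove the lower bound in (\ref{eos}), following the mechanism proposed in
Ref.~\cite{KJ}. Let $(\epsilon-\ec)\tG^2\to s$. With a small constant $c_3$, put
\[
b=c_3(1+s)^{(d+2)/8},\qquad t_1=\pi\tG\sqrt{2/(s+b)} .
\]
We must show that $I\le(1+o(1))t_1$. Constants $c_s$ and $C_s$ may also depend
on $s$.

Let $\lambda=T^{1/3}$. On $\cG$, each of $\|u_*\|_\infty$, $\|X\|_\infty$,
$|\epsilon|$ and $\mu\log(1/T)$ is $o(\lambda)$. Let $\tilde f$ be the $C^1$
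function that equals $f$ on $[-\lambda,\lambda]$ and is affine on either side.
It is convex, $|\tilde f'|\le\lambda$, and $\tilde f\le f$ on $[-2,2]$.

\emph{A small local force causes an early passage.}
Let $\tilde u$ start from $-1$ and solve (\ref{model}) on $\Lambda_\ell$, with
$\tilde f$ in place of $f$ and with an additional force $\beta1_B$. Here
$\beta=2b\tG^{-2}$ and $B=\{|y|\le R\sqrt{t_1}\}$. Put
$\Omega^2=2(\epsilon-\ec+\beta)$. On $\cG$, the difference $v=\tilde u-u_*$
satisfies
\[
\cL v\ge(\mu^2+\Omega^2)/2-\beta1_{B^c}+(1-\lambda^2)H(v),
\]
where $H(0)=H'(0)=0$ and $H''=1_{[-\lambda/2,\lambda/2]}$.

As in the blow-up arguments of Kaplan and Fujita \cite{Kaplan}, we test against a
solution of the adjoint equation, $\nu_y(t)=\e^{\mu(t_1-t)}U(t_1,t)_{0y}$. Put
$m=\sum_y\nu_yv_y$, $Z=\sum_y\nu_y$ and $Z_{\rm out}=\sum_{y\notin B}\nu_y$. Then
$Z\in[c_s,C_s]$, $m(0)\ge-C_s$ and $m(t_1)=v_0(t_1)$. Jensen's inequality gives
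\begin{equation}
\dot m\ge-\mu m+Z(\mu^2+\Omega^2)/2-\beta Z_{\rm out}+(1-\lambda^2)ZH(m/Z).
\label{kap}
\end{equation}
By Lemma~\ref{l3} and Markov's inequality, we can fix $R$, independently of $s$
and $c_3$, so that the following holds with probability at least $1/2$: $\cG$
occurs, the time average of $Z_{\rm out}$ is at most $1/16$, and that of $|Z-1|$
is $o(1)$.

We claim that $m(t_1)\ge4$ on this event. Choose $\lambda'=c_s\lambda$ with
$\lambda'/Z\le\lambda/2$. Where $|m|\ge\lambda'$, (\ref{kap}) gives
$\dot m\ge c_s\lambda|m|$. So $m$ reaches $-\lambda'$ within a time
$C_s\lambda^{-1}\log(1/T)=o(t_1)$ and stays above it. If $m$ reaches $\lambda'$,
it passes $4$ within a time of the same order and stays above $4$. Thus, if the
claim fails, $|m|\le\lambda'$ on an interval of length $(1-o(1))t_1$. On that
interval $H$ is quadratic. Writing $m=\mu+\Omega\tan(\vartheta/2)$ with
$|\vartheta|<\pi$, we obtain
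\[
\dot\vartheta\ge\Omega\,[1-C_s(|Z-1|+\lambda^2)-2\beta\Omega^{-2}Z_{\rm out}] .
\]
Let $\varrho=b/(s+2b)\in(0,1/2]$. Then $\beta\Omega^{-2}\to\varrho$ and
$\Omega t_1\to2\pi(1-\varrho)^{-1/2}$. So $\vartheta$ increases by at least
$2\pi(1-\varrho)^{-1/2}(1-\varrho/8)-o(1)>2\pi$, a contradiction.

\emph{The noise supplies this force somewhere nearby.}
Let $\tilde u^D$ solve the same equation in the cube
$D=\{|y|\le\tG T^{1/10}\}$, with the value $-3/2$ outside $D$. The random walk
leaves $D$ by time $t_1$ with probability at most $C\exp(-c_st_1T^{1/5})$. Since
$|\tilde f'|\le\lambda$, on $\cG$ we have $|\tilde u|\le Ct_1\e^{\lambda t_1}$ and
\[
|\tilde u_0^D(t_1)-\tilde u_0(t_1)|
\le Ct_1\exp(2\lambda t_1-c_st_1T^{1/5})=o(1).
\]
Call the event $\tilde u_0^D(t_1)\ge2$ a \emph{success}. With the force, its
probability is at least $1/2$. By the Cameron--Martin formula and the
Cauchy--Schwarz inequality, its probability without the force is at least
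$\frac14\exp[-\beta^2|B|t_1/(2T)]$. Since $s+b\ge c_3(1+s)$,
\[
\frac{\beta^2|B|t_1}{2T}\le Cb^2(s+b)^{-(d+2)/4}\log\frac1T
\le Cc_3^{(6-d)/4}\log\frac1T .
\]
As $d<6$, we can choose $c_3$ so that the unforced probability is at least
$T^{1/100}/4$.

From now on there is no force. Successes in disjoint translates of $D$ are
independent. Every site has at least $cT^{-1/20}$ disjoint translates within
distance $\tG T^{1/20}$. So, with probability at least $1-\tau^{-10}$, every site
of $\Lambda_\ell$ has a success within that distance.

\emph{A success launches a front.}
Work on $\cG$, and let $u$ be the true solution started from $-1$. By
(\ref{ode}), $u-X$ solves the noiseless equation at $\epsilon=0$ up to a force
$o(1)$. We use a moving subsolution, in the spirit of Ref.~\cite{AW}. Let
$\kappa=\e^{-d}/6$, and on the lift to $\mathbb{Z}^d$ put
\[
\underline u_y=-\kappa+A\exp(-\|y-z\|_2^2/R_1^2),\qquad
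A\in[1/4,2\pi-1/2],\quad z\in\mathbb{R}^d .
\]
Where $|\underline u|\ge\kappa/2$, we have $f(\underline u)\ge c$ and
$|\Delta\underline u|\le CR_1^{-2}$. Elsewhere $\|y-z\|_2^2\ge dR_1^2$, so
$\Delta\underline u\ge Kd\kappa R_1^{-2}-CR_1^{-4}$. For a large constant $R_1$
it follows that $\Delta\underline u+f(\underline u)\ge c$ everywhere. So
$\underline u$ is a subsolution for $u-X$, even when $A$ and $z$ vary at a small
constant speed.

Comparison with a spatially constant solution shows that $u\ge-3/2$ at all times,
and that $u-X\ge-\kappa/2$ after a bounded time. Hence there is a constant $R_0$
with the following property. If, after that time, $u\ge1/2$ on a cube of radius
$R_0$ about $x$, then $u-X\ge\underline u$ with $A=1/4$ and $z=x$. We can then
raise $A$ and move $z$ to any site $y$. After a further time $C(1+|y-x|)$, we
have $u_y\ge2\pi-1$, and this persists.

It remains to produce such a cube from a success. Let $\sigma\le t_1$ be the
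first time at which $\tilde u^D_x=1$ for some $x$. Until then $\tilde u^D\le u$,
because $u\ge-3/2$ and $\tilde f\le f$ on $[-2,2]$. Also $\tilde u^D-X\ge-2$,
since this constant is a subsolution. Consequently $Y=1-\tilde u^D+X$ satisfies
$Y\ge-o(1)$ and $(\p-\Delta)Y=o(1)$ in $D$ up to time $\sigma$. Initially and
outside $D$ we have $Y\ge2-o(1)$, while $Y_x(\sigma)=o(1)$. This forces
$\sigma\to\infty$. Represent $Y_x(\sigma)$ by a random walk that runs backward
for unit time and is stopped on leaving $D$. Each lattice path of at most $dR_0$
steps has probability at least $c$. Therefore the cube of radius $R_0$ about $x$
lies in $D$, and $Y(\sigma-1)=o(1)$ on it. On this cube $u(\sigma-1)\ge1/2$.

We conclude that $\min u\ge2\pi-1$ at the time
$t_1+C\tG T^{1/20}=(1+o(1))t_1$, with probability at least $1-2\tau^{-10}$.
Lemma~\ref{l1} gives the lower bound in (\ref{eos}).

\medskip\noindent\emph{(vii) Completion of Theorems \ref{t2}, \ref{t1}(a) and
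\ref{t3}.}
Let $d\le5$, and let $\tau$ now be any admissible scale below the one fixed in
(v). Then $\eta(\tau)\asymp(\tau/\tG)^{(6-d)/4}$. Summing (\ref{cons}) over
dyadic scales gives
\[
|\ec^\tau-\ec|\le C[\eta(\tau)+1/\tau]\,\tau^{-2}.
\]
By Proposition~\ref{p2}, (\ref{law}) therefore holds with this $\ec$ whenever
$\tau/\tG\to0$. For large $s$, the choice $\tau=\tG\sqrt{2/s}$ gives the upper
bound in (\ref{eos}). For bounded $s$ it follows by monotonicity in $\epsilon$.
This proves Theorem~\ref{t2}.

Suppose that (\ref{law}) holds with some critical point $\tilde\epsilon_{\rm c}$,
and that $\tau/\tG$ stays away from zero along a sequence $T\to0$. For every
large fixed $s$, we then have
\[
2\pi^2\tG^2/I(\tilde\epsilon_{\rm c}+s\tG^{-2},T)^2\to s .
\]
By (\ref{eos}) and monotonicity, $(\tilde\epsilon_{\rm c}-\ec)\tG^2$ is bounded.
Let $s_0$ be a limit point. The lower bound in (\ref{eos}) gives
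$-s_0\ge c(1+s+s_0)^{(d+2)/8}$ for all large $s$, which is impossible. This
completes Theorem~\ref{t1}(a).

For Theorem~\ref{t3} with $d\le2$, use the state of step (v). By (\ref{avg}) and
$\sin^2\le2f$, we have $\mu^2\le2\,\overline{w^2}\;\overline{f(u_*)}$. Since
$\overline{w^2}\to1$ in probability, $\ec\le o(\mu^2)$. In the other direction,
$T\Theta_0\le C\mu^2$ for $d\le2$. So (\ref{conc}) gives
$\E'\,\overline{(u_*-m_u)^2}\le C\mu^2$. The second identity in (\ref{avg}) then
gives $|m_u|\le C\mu$, and the first gives $\epsilon_*\ge-C\mu^2$. Thus every
limit point of $-\ec\tG^2$ lies in $[0,C]$, and Theorem~\ref{t2} yields
$I(0,T)\asymp\tG$.

For $d\ge3$, take $\tau=T^{-0.49}$ and $\tau'=T^{-0.51}$. Both are admissible,
with $\eta\le T^{0.1}$. For the state at scale $\tau$, (\ref{osc}) and
(\ref{avg}) give
\[
\overline{u_*}=-\mu\,[1+O(T^{0.1})],\qquad
\|u_*+\mu\|_\infty\le C\sqrt{T\log\tau}.
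\]
Let $X_\mu$ be the periodic solution of $(\p-\Delta+\mu)X_\mu=\sqrt{2T}\xi$. Then
$(\p-\Delta+\mu)(u_*-X_\mu)=\epsilon_*+f(u_*)+\mu u_*$, and the right side has
oscillation at most $CT\log\tau$. Hence
$\osc(u_*-X_\mu)\le CT\mu^{-1}\log\tau=o(\sqrt T)$. A Fourier computation shows
that the empirical variance of $X_\mu$ on $Q$ is $(1+o(1))g_dT$ in probability.
So $\overline{u_*^2}=\mu^2+g_dT+o(T)$, and (\ref{avg}) gives
$\ec^\tau\sim-g_dT/2$. By (\ref{cons}), the same holds for $\ec^{\tau'}$.
Proposition~\ref{p2} at scale $\tau'$ now applies to $\epsilon=0$ and proves
Theorem~\ref{t3}.

\medskip\noindent\emph{(viii) Absence of a divergence at fixed $T$.}
Let $\rho$ be the stationary density on $\Lambda_L$, modulo the global shift. It
is smooth, positive and translation invariant. Its Fisher information is finite
because the drift is square integrable \cite{BR}. Put
\[
\mathcal H=-\tfrac12(u,\Delta u)+\sum_x\sin u_x,\qquad
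J_x=\omega-\partial_{u_x}(\mathcal H+T\log\rho).
\]
Then $\E J_x=\Omega_L$. Stationarity makes $J$ orthogonal to gradients in
$L^2(\rho)$, which gives the entropy production identity
$\E J_x^2=\omega\Omega_L$.

Take a cube $B$ of side $R$, and condition on the variables outside it. Let
$\rho_B$ be the conditional law. Let $\pi_B$ be the law on $\mathbb{R}^B$
proportional to $\exp[-(\mathcal H-\omega\sum_Bu_x)/T]$. For $x\in B$ we have
$J_x=-T\partial_{u_x}\log(\rho_B/\pi_B)$. Let $\psi$ solve $-\Delta\psi=1$ in $B$
and vanish outside, and put
\[
S=-\sum_{x\in B}\psi_x(\Delta u)_x,\qquad\Gamma=\sum_x\psi_x\ge cR^{d+2}.
\]
Translation invariance gives $\E S=0$.

Without the sine terms, $\pi_B$ would be Gaussian, and $S$ would have mean
$\omega\Gamma$ and variance $T\Gamma$. The relative entropy of $\pi_B$ with
respect to this Gaussian law is at most $2|B|/T$. The entropy inequality gives
$\E_{\pi_B}S\ge\omega\Gamma-2\sqrt{\Gamma|B|}\ge1$, for a large constant $R$ and
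every boundary condition.

As a bounded perturbation of a Gaussian law, $\pi_B$ satisfies a logarithmic
Sobolev inequality with constant $\e^{C/T}$ \cite{HS}. For the Lipschitz function
$S$ this implies \cite{BG}
\[
(\E_{\rho_B}S-\E_{\pi_B}S)^2\le
\e^{C/T}\,\E_{\rho_B}|\nabla\log(\rho_B/\pi_B)|^2 .
\]
Averaging over the outside variables gives
$1\le\e^{C/T}T^{-2}|B|\,\omega\Omega_L$ for all large $L$. This proves
Theorem~\ref{t1}(c).

\paragraph{Concluding remarks:}

For linear nearest-neighbor coupling and weak noise, the exponent $\zeta=1/2$ of
the globally coupled model survives beyond every power of $1/T$ precisely when
$d\ge6$. In lower dimensions it survives only on scales below $\tG$. The
logarithm in $\tG$ appears on both sides of the proof. In the construction of the
metastable state it is the cost of excluding a large fluctuation everywhere. In
the nucleation argument it is the gain from needing such a fluctuation in only
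one of many regions.

Several questions remain. For $d=6$ we have placed the logarithm of the breakdown
time only between the orders $T^{-1/2}$ and $T^{-1}$. For $d\le5$ we have bounded
the correction in (\ref{eos}), but have not shown that it converges. We expect a
limit determined by the least action needed to make a forced semilinear heat
equation blow up. The fluctuation and finite-size exponents of Ref.~\cite{OS} are
not treated here. Finally, sine coupling allows phase slips and does not obey the
comparison principle globally, so its long-time firing rate requires further
ideas.

\end{document}
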